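\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\epf}{\hfill$\blacksquare$}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Running a Markov decision process backwards}\\[4mm]
{\bf Abstract}
\end{center}

A reversible Markov decision process is its own time reversal. In general,
the time reversals of the controlled chains of a finite Markov decision
process need not be controlled chains of any single decision process on the
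same state space. We ask how many states a backward decision process needs.
It must reproduce the reversed chain of every stationary deterministic
strategy, and none of its own strategies may violate the forward transition
probabilities by more than $\eps$ per step on average. For problems with $N$
states we show that the worst-case answer is $N^{\Theta(\eps^{-2}\log N)}$,
for every sufficiently small $\eps>0$ and all $N$ large enough in terms of
$\eps$. For $\eps=0$ we show that $2^{\Omega(N^{1/3})}$ states can be
necessary, even with two actions and an irreducible chain under every
strategy.

\section{Introduction}

We consider the time reversal of Markov decision processes (MDPs) with
finitely many states and actions. Cogill and Peng \cite{CP} introduced
reversible MDPs, in which every stationary strategy gives a reversible chain,
and Anantharam \cite{A} characterized them. For Markov chains, being
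reversible means being fixed by an operation that applies to every stationary
chain: read backwards, the chain is again Markov, on the same states. What is
the corresponding operation on MDPs, and what does it cost?

The difficulty is that changing the action at one state can change every row
of the reversed transition matrix. A backward controller who picks these rows
separately can do things that no forward controller can. To prevent this, the
backward process has to remember earlier choices. Remembering the whole
strategy works, but takes exponentially many states. We show that, at accuracy
$\eps\ge 1/N$, any problem with $N$ states can be reversed with
$N^{O(\eps^{-2}\log N)}$ states. No assumption is made on mixing, on the
number of actions, or on the size of the transition probabilities. We then
prove a lower bound of the same form when
$(\log N)^{-1/2}\le\eps\le10^{-4}$. We also prove a stretched exponential
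lower bound for exact reversal.

The earlier work that we know of is qualitative. \v{S}kulj \cite{S} shows by
example that the usual forward description of an imprecise Markov chain does
not survive time reversal. Poudevigne \cite{Po} shows, under connectivity
assumptions, that a random transition matrix with independent rows in both
time directions is Dirichlet or deterministic. Exponential and mixture
families of chains, whose rows need not vary separately, do survive
\cite{WW}. For a single hidden Markov process, the memory needed in the two
directions is compared in \cite{EMJCR}. We are not aware of earlier bounds on
the size of a backward MDP.

\section{Setup}

An MDP $\M$ consists of a set $\X$ of $N\ge2$ states, a finite set $\U$ of
actions, and a transition probability matrix (TPM) $P(u)=[p_{ij}(u)]$ for each
$u\in\U$. Action sets that depend on the state are covered by repeating
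actions. Let $Q_i$ be the convex hull of the rows $p_{i\cdot}(u)$, $u\in\U$.
The TPMs $P(\mu)$ of stationary randomized Markov strategies $\mu$ are exactly
the matrices whose $i$-th row lies in $Q_i$ for every $i$. We call $i$ a
\emph{predecessor} of $j$ if $p_{ij}(u)>0$ for some $u$. No reward is
specified, because one backward problem is to serve for all rewards.
Logarithms are natural unless a base is shown.

A \emph{stationary chain} of $\M$ is a stationary Markov chain
$(X_n,n\in\mathbb{Z})$ with TPM $P(\mu)$ for some $\mu$. It need not be
irreducible. It is \emph{pure} if $\mu$ can be taken deterministic. The law of
$(X_0,X_1)$ is its \emph{occupation measure}. We use two standard facts, see
\cite[Chaps.~8 and 9]{Pu}. The occupation measures form a polytope whose
extreme points come from pure chains. Under any strategy, even one with
memory, every limit point of the expected empirical distribution of the
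transitions is an occupation measure.

For a nonnegative matrix $f$ on $\X$ with row sums $f_i$, define its
\emph{defect} by
\begin{equation}\label{eq:defect}
\Delta(f):=\sum_i\min_{q\in Q_i}\sum_j|f_{ij}-f_iq_j|.
\end{equation}
Taking the vectors $f_iq$ as variables makes this the value of a linear
program. Hence $\Delta$ is convex, positively homogeneous and piecewise
linear. Also $\Delta(f)\le2\sum_if_i$. A probability distribution on
$\X\times\X$ with equal marginals has defect zero iff it is an occupation
measure of $\M$.

\begin{definition}
Let $\eps\ge0$. An \emph{$\eps$-reversal} of $\M$ is an MDP $\B$, with a
finite state space $\Y$ and any finite action set, together with a labelling
$\phi:\Y\to\X$, such that the following hold.
\begin{itemize}
\item[(R1)] For each pure stationary chain $(X_n)$ of $\M$ there is a
stationary chain $(Y_n)$ of $\B$ such that $(\phi(Y_n))$ has the law of
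$(X_{-n})$.
\item[(R2)] For each stationary chain $(Y_n)$ of $\B$, the law $F$ of
$(\phi(Y_1),\phi(Y_0))$ satisfies $\Delta(F)\le\eps$.
\end{itemize}
We write $K(\M,\eps)$ for the least number of states of an $\eps$-reversal.
\epf
\end{definition}

Enlarging the state space while keeping track of the projected occupation
measure is the device known for Markov chains as lifting \cite{CLP}.

\section{Initial results}

We first explain (R2) in terms of control. Given a reward $r_{ij}$ on the
transitions of $\M$, let a step of $\B$ from $y$ to $y'$ earn
$r_{\phi(y')\phi(y)}$. Let $\beta_\M(r)$ and $\beta_\B(r)$ be the largest
average rewards of stationary chains in the two problems. Condition (R1) gives
$\beta_\B(r)\ge\beta_\M(r)$. Condition (R2) says that the upper bounds
supplied by the dynamic programming equation of $\M$ nearly hold for $\B$.
The proof is in Appendix~\ref{app:dp}.

\begin{lemma}\label{lem:dp}
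Condition (R2) holds iff, whenever $r$, $h:\X\to\mathbb{R}$ and
$\beta\in\mathbb{R}$ satisfy
\begin{equation}\label{eq:dp}
\max_u\sum_jp_{ij}(u)(r_{ij}+h_j-h_i)\le\beta\quad\text{for all }i,
\end{equation}
we have
$\beta_\B(r)\le\beta+\frac{\eps}{2}\max_{i,j,k}(r_{ij}+h_j-r_{ik}-h_k)$.
\epf
\end{lemma}

In particular, if $r$ takes values in $[0,1]$ and $h$ satisfies
\eqref{eq:dp} with $\beta=\beta_\M(r)$, then an $\eps$-reversal has the same
optimal average reward as $\M$ to within $\frac{\eps}{2}(1+\max h-\min h)$.

\begin{example}
A reversible MDP in the sense of \cite{A,CP} is a $0$-reversal of itself. An
uncontrolled irreducible chain also has $K(\M,0)=N$. So does a deterministic
problem on a strongly connected graph, which is reversed by turning the edges
around.
\epf
\end{example}

\begin{example}
Let $\X=\{1,2,3\}$. From each of the states $2$ and $3$ the chain moves to
either of the other two states with probability $\frac12$. From $1$ it moves
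to $2$ with probability $a$ and otherwise to $3$. The two actions are
$a=\frac13$ and $a=\frac23$. For any $a\in[\frac13,\frac23]$ the stationary
distribution is $(\frac13,\frac{2(1+a)}9,\frac{2(2-a)}9)$, and the reversed
TPM has
\[
p^*_{12}=\frac{1+a}{3},\qquad p^*_{21}=\frac{3a}{2(1+a)}.
\]
Each of these entries determines $a$. In a backward problem with three states
that satisfies (R1), the controller can combine the first row for $a=\frac23$
with the other rows for $a=\frac13$. The result is not the reversal of any
chain of $\M$. Hence $K(\M,0)>3$.
\epf
\end{example}

Some finite reversal always exists. For each deterministic strategy take the
reversed chain on its recurrent states, and let $\B$ be the disjoint union of
these chains. This gives
\begin{equation}\label{eq:trivial}
K(\M,0)\le N|\U|^N.
\end{equation}

\section{The number of states needed to reverse a Markov decision problem}

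Allowing a small defect replaces \eqref{eq:trivial} by a quasi-polynomial
bound. The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Suppose that each state of $\M$ has at most $b$ predecessors, where
$2\le b\le N$. Let $0<\eps\le1$ and $L:=\lceil8\eps^{-2}\log(8N/\eps)\rceil$.
Then $\M$ has an $\eps$-reversal with at most $3LN^2b^L$ states, which
satisfies (R1) for all stationary chains, pure or not. In particular, there is
an absolute constant $C$ such that, for $1/N\le\eps\le1$,
\[
K(\M,\eps)\le N^{C\eps^{-2}\log b}\le N^{C\eps^{-2}\log N}.
\]
\epf
\end{theorem}

In the construction, the backward controller draws $L$ steps at a time and
stores them. Knowing where a block of forward steps ends typically amounts to
$O(\log N)$ units of information, which distorts these steps by
$O(\sqrt{L\log N})$ in total. Blocks with an unlikely endpoint can be
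distorted much more. They are paid for from an account, whose size we bound
without reference to the transition probabilities.

It may seem wasteful to store a whole block, but in the worst case nothing
essentially better is possible. Here are the problems that show this.

\begin{example}\label{ex:hard}
Fix an odd integer $m\ge33$ and an integer $d\ge1$. We use one of the two
parameter choices
\[
\text{(a)}\ \ w=m^2,\ \sigma=m^2/2,
\qquad\qquad
\text{(b)}\ \ w=0,\ \sigma=m/8,
\]
and put $t:=\lfloor d\sigma/2\rfloor$, $D:=2^{3d}$ and $A:=D^{10}$. We assume
that
\begin{equation}\label{eq:size}
m^62^w\le2^d.
\end{equation}
We first build a directed graph. Some of its vertices, called \emph{sites},
have two successors $v^+$ and $v^-$. The others have one.

A \emph{ballot} tosses and records $w$ coins, and then takes the majority of
$m^2$ further coins. Its vertices are the strings $\alpha$ of fewer than $w$
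signs, and the triples $(\alpha,k,z)$ with $\alpha\in\{+,-\}^w$,
$0\le k\le m^2$ and $z\in\{-k,-k+2,\ldots,k\}$. A string $\alpha$ of length
$w$ is identified with $(\alpha,0,0)$, and the empty string is the root. A
shorter string $\alpha$ is a site with successors $\alpha+$ and $\alpha-$. A
triple with $k<m^2$ is a site with successors $(\alpha,k+1,z\pm1)$. A triple
with $k=m^2$ is an \emph{exit}, whose \emph{outcome} is the sign of $z$.

A \emph{round} holds $d$ ballots in succession and records their outcomes. It
has one copy of the ballot for each string $\omega$ of fewer than $d$ signs,
and one \emph{terminal} vertex for each string of $d$ signs. An exit with
outcome $\pm$ in the copy $\omega$ leads to the root of the copy $\omega\pm$,
or to the terminal $\omega\pm$ if this string has length $d$. We arrange $t$
rounds in a ring, with each terminal leading to the first root of the next
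round. Let $V$ be the set of all sites. By \eqref{eq:size}, the graph has at
most $t2^{d+w}m^4\le dm^62^{d+w}\le D$ vertices.

The states of $\M$ are these vertices and the pairs $(v,a)$, where $v\in V$
and $a\in[A]:=\{1,\ldots,A\}$. At a site $v$, action $a$ leads to $(v,a)$.
From $(v,a)$ the process moves to $v^+$ or $v^-$ with probability $\frac12$
each. From any other vertex it moves to the only successor. Thus $\M$ has $A$
actions and at most $D^{12}=2^{36d}$ states. Every path from one terminal to
the next has length
\[
T:=d(2w+2m^2+1)+1\le5dm^2.
\]
\epf
\end{example}

Think of each action as a bet on the coin that follows it. Going forwards,
every bet is fair. Going backwards from a terminal, the controller already
knows the outcomes of $d$ ballots. The next lemma, proved in
Appendix~\ref{app:stakes}, shows that this knowledge is profitable even if
betting is forbidden at $t$ sites. For a path through a site $v$, write
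$\xi_v=\pm1$ according as the path continues to $v^+$ or $v^-$.

\begin{lemma}\label{lem:stakes}
In Example~\ref{ex:hard} there is a set $\Lambda\subset[-1,1]$, with
$0\in\Lambda$ and $|\Lambda|\le D$, such that the following holds. For each
terminal $e$ and each $S\subset V$ with $|S|\le t$ there are stakes
$\lambda:V\to\Lambda$, vanishing on $S$ and outside the round of $e$, such
that $\sum_v\lambda(v)\xi_v\ge dm/16$ along every path within that round from
its first root to $e$.
\epf
\end{lemma}

We also need to know that a small memory can do no more than fix the actions
at $t$ sites. In the following lemma, $\C_y$ will be the set of deterministic
strategies whose reversal uses the state $y$ of $\B$.

\begin{lemma}\label{lem:core}
Let $V$ and $\Lambda$ be finite sets and $t,D$ integers, with
$1\le t<|V|\le D$, $1\le|\Lambda|\le D$ and $D\ge64$. Put $A:=D^{10}$. Let
$(\C_y:y\in\Y)$ be subsets of $[A]^V$, where $|\Y|<D^{5t}$. Suppose that a
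function $\lambda^{y,S}:V\to\Lambda$ is given for each $y\in\Y$ and each
$S\subset V$ with $|S|\le t$. Then there are a nonempty set
$\G\subset[A]^V$ and a function $\theta:V\times[A]\to\Lambda$ with the
following property. For each $y$ and each $x\in\G\cap\C_y$, there are $S$
with $|S|\le t$ and $x'\in\G\cap\C_y$ such that
\begin{equation}\label{eq:switch}
x'_v=x_v\ \text{ for }v\in S,\qquad
\theta(v,x'_v)=\lambda^{y,S}(v)\ \text{ for }v\notin S.
\end{equation}
\epf
\end{lemma}

The proof, in Appendix~\ref{app:core}, adapts methods from communication
complexity. Fixing a few coordinates to make the others well spread comes from
\cite{GLMWZ}. Doing so at every node of a computation comes from \cite{GGKS},
and finding prescribed patterns in a spread family from \cite{LMMPZ}. The use
of Janson's inequality follows \cite{R}. The computations in those works are
acyclic. Here states recur indefinitely, so we need one family $\G$ that works
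at all states at once.

These two lemmas give the lower bound, whose proof is in
Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for
$N\ge2$ and $0<\eps\le10^{-4}$.
\begin{itemize}
\item[(a)] If $\eps\ge(\log N)^{-1/2}$, some MDP with at most $N$ states and
at most $N$ actions has $K(\M,\eps)\ge N^{c\eps^{-2}\log N}$.
\item[(b)] If $\eps\ge N^{-1/300}$, some MDP with at most $N$ states and at
most $N$ actions has $K(\M,\eps)\ge N^{c\eps^{-1}\log N}$.
\end{itemize}
In both cases, for each $\B$ that satisfies (R1) with fewer states than the
stated bound, there is a reward $r$ with values in $[-1,1]$ such that
$\sum_jp_{ij}(u)r_{ij}=0$ for all $i$ and $u$, but $\beta_\B(r)>\eps$.
\epf
\end{theorem}

Thus the worst-case number of states is $N^{\Theta(\eps^{-2}\log N)}$, with
absolute constants, throughout the range $(\log N)^{-1/2}\le\eps\le10^{-4}$.
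For smaller $\eps$ we have not determined the correct dependence on $\eps$.

\section{Exact reversal}

The problems in Example~\ref{ex:hard} have many actions, and their
deterministic strategies leave some states unused. For $\eps=0$ we can do
without both features. The next theorem keeps the irreducibility assumption of
\cite{A} and drops only detailed balance. It is proved by a different argument
in Appendix~\ref{app:exact}.

\begin{theorem}\label{thm:exact}
For each integer $m\ge1$ there is an MDP $\M$ with two actions and at most
$19m^3$ states, irreducible under every stationary strategy, such that
$K(\M,0)\ge2^{m/16}$.
\epf
\end{theorem}

With \eqref{eq:trivial}, this places the worst-case cost of exact reversal for
two actions between $2^{\Omega(N^{1/3})}$ and $N2^N$ states. We leave this gap
open.

\appendix

\section{Proof of Lemma \ref{lem:dp}}\label{app:dp}

Let $F$ be as in (R2), with row sums $F_i$. Its marginals agree, so
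\[
\sum_{i,j}F_{ij}r_{ij}=\sum_{i,j}F_{ij}(r_{ij}+h_j-h_i).
\]
Let $q_{i\cdot}\in Q_i$ attain the minimum in \eqref{eq:defect}. If $F_{ij}$
is replaced by $F_iq_{ij}$, the right side is at most $\beta$, by
\eqref{eq:dp}. The change in row $i$ is a vector with sum zero. Its
contribution is therefore at most half its $\ell_1$ norm times the oscillation
of $j\mapsto r_{ij}+h_j$. This shows that (R2) implies the stated bound.

Conversely, by the minimax theorem there are $s_{ij}\in[-1,1]$ such that
\[
\Delta(F)=\sum_{i,j}F_{ij}r_{ij},\qquad\text{where }
r_{ij}:=s_{ij}-\max_u\sum_kp_{ik}(u)s_{ik}.
\]
This $r$ satisfies \eqref{eq:dp} with $h=0$ and $\beta=0$, and its rows have
oscillation at most $2$. The stated bound gives
$\Delta(F)\le\beta_\B(r)\le\eps$.
\epf

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Call $\gamma=(i_0,\ldots,i_k)$ a \emph{backward path} if each $i_l$, $l\ge1$,
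is a predecessor of $i_{l-1}$. Let $f(\gamma)_{ij}$ be the number of $l$ with
$(i_l,i_{l-1})=(i,j)$. Fix a stationary chain $X$ of $\M$, with TPM $P$ and
marginal $\pi$, and put $\Gamma:=(X_0,X_{-1},\ldots,X_{-L})$. We claim that
there are integers $c_X(j)\in\{0,\ldots,2LN\}$ such that, whenever $\pi_j>0$,
\begin{equation}\label{eq:honest}
\Delta\big(E[f(\Gamma)\mid X_0=j]\big)+E[c_X(X_{-L})\mid X_0=j]
\le c_X(j)+\eps L.
\end{equation}

We begin with Marton's combination of the chain rule and Pinsker's inequality
\cite{M}. Condition on $X_{-L}=i$ and $X_0=j$, and write $E_{ij}$ for the
resulting expectation. The process $(X_{-L},\ldots,X_0)$ is then an
inhomogeneous Markov chain, with TPMs $P_k$, say. Its relative entropy with
respect to the chain with TPM $P$ started at $i$ is
\[
\log\frac1{(P^L)_{ij}}
=\sum_{k=-L}^{-1}E_{ij}\,\mathrm{KL}\big(P_k(X_k,\cdot)\,\|\,P(X_k,\cdot)\big).
\]
Use the rows of $P$ as the vectors $q$ in \eqref{eq:defect}. The inequalities
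of Pinsker and Cauchy--Schwarz give
\begin{equation}\label{eq:bridge}
\Delta(E_{ij}f(\Gamma))
\le\sum_{k=-L}^{-1}E_{ij}\|P_k(X_k,\cdot)-P(X_k,\cdot)\|_1
\le\sqrt{2L\log\frac1{(P^L)_{ij}}}.
\end{equation}
Call the pair $(i,j)$ \emph{bad} if $(P^L)_{ij}<\eps/(8N)$. For any other pair
the right side of \eqref{eq:bridge} is at most $\eps L/2$. Put $Z_k:=X_{kL}$.
Since $\Delta$ is convex and $\Delta(E_{ij}f(\Gamma))\le2L$ always,
\begin{equation}\label{eq:block}
\Delta\big(E[f(\Gamma)\mid X_0=j]\big)
\le\frac{\eps L}2+2L\Pr\big((Z_{-1},Z_0)\text{ is bad}\mid Z_0=j\big).
\end{equation}

Let $\delta(i)\le\eps/8$ be the probability that a forward step of $Z$ from
$i$ is bad. The backward probability in \eqref{eq:block} need not be small, so
we absorb it in a potential. Let $H_k$ be the number of states $i$ such that
$Z$ visits $i$ before time $k$ and the step following the last such visit is
bad. Then $0\le H_k\le N$, and
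\[
H_0=H_{-1}+1\big((Z_{-1},Z_0)\text{ is bad}\big)-J,
\]
where $J$ indicates that the step following the last visit to the state
$Z_{-1}$ before time $-1$ is bad.

Given $Z_{-1}=i$, that earlier step goes to $i'$ with probability
$(P^L)_{ii'}$. Indeed, sum over the time of the last visit and use
stationarity. The result is $(P^L)_{ii'}$ times the probability of reaching
$i$ from $i'$. This last probability is $1$ when $(P^L)_{ii'}>0$, because $i$
is recurrent for $Z$. Hence $E[J\mid Z_{-1}]=\delta(Z_{-1})$. Given $Z_{-1}$,
the pair $(H_{-1},J)$ is independent of $Z_0$. So
$h(j):=E[H_0\mid Z_0=j]\in[0,N]$ satisfies
\begin{equation}\label{eq:potential}
\Pr\big((Z_{-1},Z_0)\text{ is bad}\mid Z_0=j\big)+E[h(Z_{-1})\mid Z_0=j]
\le h(j)+\frac\eps8.
\end{equation}
Set $c_X(j):=\lceil2Lh(j)\rceil$. By \eqref{eq:block} and
\eqref{eq:potential}, the left side of \eqref{eq:honest} is at most
$c_X(j)+\frac34\eps L+1$. Since $\eps L\ge4$, the claim follows.

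We now construct $\B$. Its \emph{decision states} are the pairs $(j;c_X(j))$,
where $X$ ranges over all stationary chains of $\M$ and $j$ over the states
that have positive probability under $X$. We call the second coordinate the
credit. The states of $\B$ are the tuples $(i_0,\ldots,i_k;c)$ such that
$0\le k<L$, $(i_0,\ldots,i_k)$ is a backward path, and $(i_k;c)$ is a decision
state. The label of such a tuple is $i_0$. There are at most
$Nb^L(2LN+1)\le3LN^2b^L$ states.

If $k\ge1$, the process moves to $(i_1,\ldots,i_k;c)$. At a decision state
$(i_0;c)$ the controller may choose any law for the next state
$(i_1,\ldots,i_L;c')$ under which $i_1$ is a predecessor of $i_0$ and
\begin{equation}\label{eq:allowed}
\Delta\big(Ef(i_0,i_1,\ldots,i_L)\big)+Ec'\le c+\eps L.
\end{equation}
These laws form a polytope, since $\Delta$ is convex and piecewise linear. It
is nonempty by \eqref{eq:honest}. We take its vertices as the actions.

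To check (R1), fix $X$. At $(j;c_X(j))$ use the conditional law of
$(X_{-1},\ldots,X_{-L};c_X(X_{-L}))$ given $X_0=j$, which is allowed by
\eqref{eq:honest}. Start at $(j;c_X(j))$ with probability $\pi_j$. The labels
then have the law of $(X_{-n},n\ge0)$, and the law of the chain is invariant
under a shift by $L$. Averaging over the shifts by $0,\ldots,L-1$ gives a
stationary chain with the same law of labels.

To check (R2), take any stationary chain of $\B$. It is at a decision state
exactly once every $L$ steps. Average \eqref{eq:allowed} over the stationary
law conditioned on being at a decision state. The credits cancel, by
stationarity, and the matrices $Ef$ average to $LF$. Convexity and homogeneity
give $L\Delta(F)\le\eps L$.

Finally, $L=O(\eps^{-2}\log N)$ when $\eps\ge1/N$, which gives the last
assertion of the theorem.
\epf

\section{Proof of Lemma \ref{lem:stakes}}\label{app:stakes}

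Put $n:=m^2$ and let $W_k$ be a sum of $k$ independent fair signs. Define
\[
g(k,z):=E\max\{0,-z-W_{n-k}\},\qquad
\eta(k,z):=g(k,z)-g(k+1,z+1).
\]
The number $g(k,z)$ is the average of $g(k+1,z+1)$ and $g(k+1,z-1)$, and $g$
is $1$-Lipschitz in $z$. Hence $|\eta|\le1$, and
$\eta(k,z)\xi=g(k,z)-g(k+1,z+\xi)$ for $\xi=\pm1$. So the stakes $\eta(k,z)$
at the sites $(\alpha,k,z)$ win exactly $g(0,0)$ on every path from
$(\alpha,0,0)$ to an exit with outcome $+$. By symmetry, the stakes
$-\eta(k,-z)$ do the same for the outcome $-$. We call these the
\emph{majority stakes}. By H\"older's inequality and $EW_n^4\le3n^2$,
\[
g(0,0)=\tfrac12E|W_n|\ge\tfrac12\sqrt{n/3}\ge m/4.
\]
Let $\Lambda$ consist of $0$, $\pm1$ and all the majority stakes. Then
$|\Lambda|\le n(n+1)+3\le m^6\le D$.

All the paths in the lemma cross the same $d$ ballots, with outcomes
determined by $e$. Since $|S|\le d\sigma/2$, at least $d/2$ of these ballots
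contain at most $\sigma$ sites of $S$. It is enough to win $m/8$ in each such
ballot, and to stake $0$ everywhere else.

In case (a), call $\alpha\in\{+,-\}^w$ \emph{marked} if some site
$(\alpha,k,z)$ of the ballot lies in $S$. At the sites $(\alpha,k,z)$, use the
majority stakes if $\alpha$ is unmarked, and stake $0$ if it is marked. Now
consider a string of length less than $w$. If it is not in $S$ and exactly one
of its two successors is a prefix of a marked string, stake one unit on that
successor. Otherwise stake $0$.

A path to an unmarked string loses at most one unit, namely when it leaves the
set of prefixes of marked strings. It then wins at least $m/4$, and
$m/4-1\ge m/8$. A path to a marked string wins one unit at each of its $w$
steps, with two exceptions at which it wins $0$. These are the sites of $S$,
and the sites where another marked string branches off. There are at most
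$\sigma$ exceptions in total, so the path wins at least $w-\sigma\ge m/8$.

In case (b), use the majority stakes outside $S$ and stake $0$ on $S$. Every
path wins at least $m/4-\sigma=m/8$.
\epf

\section{Proof of Lemma \ref{lem:core}}\label{app:core}

Put $\kappa:=D^5$, so that $A=\kappa^2$. Say that a nonempty set
$\mathcal{F}\subset[A]^V$ is \emph{spread with core $S$} if $|S|\le t$, all
members of $\mathcal{F}$ agree on $S$, and, for each
$I\subset V\setminus S$, at most $\kappa^{-|I|}|\mathcal{F}|$ members have any
given restriction to $I$.

Every $\mathcal{H}\subset[A]^V$ with $|\mathcal{H}|\ge\kappa^{-t}A^{|V|}$ has
a spread subset. To see this, choose a maximal set $S$ for which there is
$a\in[A]^S$ such that $\mathcal{F}:=\{x\in\mathcal{H}:x|_S=a\}$ has at least
$\kappa^{-|S|}|\mathcal{H}|$ members. The empty set qualifies, so $S$ exists.
Since $|\mathcal{F}|\le\kappa^{-2|S|}A^{|V|}$, we have $|S|\le t$. The
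condition on the sets $I$ follows from maximality.

Start with $\G=[A]^V$. As long as there are $y$ and $x\in\G\cap\C_y$ such that
$x$ belongs to no spread subset of $\G\cap\C_y$, delete $x$ from $\G$ and
charge it to $y$. The set of all points charged to a given $y$ has no spread
subset. For if it had one, that subset would still have been contained in
$\G\cap\C_y$ just before its first member was deleted, and this deletion would
not have been permitted. So fewer than $\kappa^{-t}A^{|V|}$ points are charged
to each $y$. As $|\Y|<\kappa^t$, the process stops with $\G$ nonempty.

Consider the triples $(y,S,a)$ for which $\G\cap\C_y$ has a spread subset with
core $S$ whose members equal $a$ on $S$. Fix one such subset
$\mathcal{F}(y,S,a)$ for each triple. Every $x\in\G\cap\C_y$ has $x|_S=a$ for
some triple $(y,S,a)$. The number of triples is at most
\[
|\Y|(1+|V|A)^t\le D^{17t}\le\exp(17D\log D).
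\]
It remains to find $\theta$ such that each $\mathcal{F}(y,S,a)$ has a member
$x'$ satisfying the second condition in \eqref{eq:switch}.

Choose the values $\theta(v,a)$ independently and uniformly from $\Lambda$,
and put $p:=1/|\Lambda|$. We use Janson's inequality
\cite[Thm.~2.14]{JLR} in the following form. Suppose that a random set
contains each element of a ground set independently, and consider a finite
family of nonempty subsets of the ground set. Let $M_1$ be the expected number
of members contained in the random set. Let $M_2$ be the expected number of
ordered pairs of intersecting members, possibly equal, that are both contained
in it. Then no member is contained in it with probability at most
$\exp(-M_1^2/(2M_2))$.

Fix a triple. Apply the inequality to the random set
$\{(v,a'):v\notin S,\ \theta(v,a')=\lambda^{y,S}(v)\}$ and the sets
$\{(v,x_v):v\notin S\}$, $x\in\mathcal{F}(y,S,a)$. Let $J$ be the set of sites
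outside $S$ at which two independent uniform members of $\mathcal{F}(y,S,a)$
agree. Then $\Pr(J\supset I)\le\kappa^{-|I|}$ for $I\subset V\setminus S$, and
so
\[
\frac{M_2}{M_1^2}=E\big[p^{-|J|};J\ne\emptyset\big]
\le\sum_{\emptyset\ne I\subset V\setminus S}(p\kappa)^{-|I|}
\le(1+D^{-4})^D-1\le2D^{-3}.
\]
Thus the triple fails with probability at most $\exp(-D^3/4)$. Since
$17D\log D<D^3/4$ for $D\ge64$, some $\theta$ succeeds for all triples.
\epf

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $m$ be the largest odd integer strictly below $1/(160\eps)$. Then $m\ge33$
and $m\ge1/(200\eps)$. Let $d:=\lfloor(\log_2N)/36\rfloor$, and let $\M$ be
the problem of Example~\ref{ex:hard}, with the parameter choice (a) or (b)
according to the part being proved. Condition \eqref{eq:size} holds in both
cases. In case (a) we have $m^6\le2^{m^2}$ and
$2m^2\le(\log N)/12800\le d$. In case (b) we have
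$m^6\le N^{1/50}/2\le2^d$. The problem has at most $N$ states and at most $N$
actions.

We have $D^{5t}=2^{15dt}$, where $t=\lfloor dm^2/4\rfloor$ in case (a) and
$t=\lfloor dm/16\rfloor$ in case (b). For a suitable $c$ this is at least the
bound claimed. So let $\B$ satisfy (R1) with $|\Y|<D^{5t}$. We construct a
reward as in the last assertion of the theorem. By Lemma~\ref{lem:dp}, with
$h=0$ and $\beta=0$, this also shows that (R2) fails.

Each $x\in[A]^V$ is a deterministic strategy of $\M$. Take a stationary chain
for it, and then a stationary chain of $\B$ as in (R1). Let $\nu_x$ be the
strategy of the latter, and $R_x$ its set of states of positive probability.
The set $R_x$ is closed under $\nu_x$ and contains states labelled by
terminals. Start $\nu_x$ at a state of $R_x$ labelled by a terminal $e$. In
the next $T$ steps, the labels retrace a path from the first root of the round
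of $e$ to $e$, and then reach a terminal of the preceding round. At each site
$v$ of this path they pass through $(v,x_v)$.

Put $\C_y:=\{x:y\in R_x\}$. If $\phi(y)$ is a terminal, let $\lambda^{y,S}$ be
the stakes given by Lemma~\ref{lem:stakes} for $\phi(y)$ and $S$. Otherwise
let $\lambda^{y,S}:=0$. Take $\G$ and $\theta$ from Lemma~\ref{lem:core}. Give
the transition from $(v,a)$ to $v^\pm$ the reward $\pm\theta(v,a)$, and give
all other transitions the reward $0$. In $\M$ the expected reward is then zero
at every state under every action.

We control $\B$ in stages of $T$ steps. At the start of each stage we hold
some $x\in\G$, and are at a state $y\in R_x$ labelled by a terminal. This can
be arranged initially because $\G$ is nonempty. Choose $S$ and
$x'\in\G\cap\C_y$ as in \eqref{eq:switch}, and follow $\nu_{x'}$ for $T$
steps. The next stage then starts with $x'$ in place of $x$.

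Call a site $v$ \emph{stale} at a stage if it lies in $S$ and in the round
being crossed, and $\theta(v,x_v)\ne0$. At every other site of that round we
have $\theta(v,x'_v)=\lambda^{y,S}(v)$. Each site is crossed at most once in
the stage. By Lemma~\ref{lem:stakes}, the reward of the stage is therefore at
least $dm/16$ minus the number of stale sites.

Let $S_k$ be the set $S$ at stage $k$, and suppose that $v$ is stale at a
stage $k\ge t$. In the preceding $t-1$ stages, rounds other than that of $v$
were crossed. Had $v$ been outside $S_l$ at one of these stages $l$, its stake
would have been set to $0$, and would have remained $0$ until the start of
stage $k$. Hence $v\in S_l$ for all $k-t<l\le k$. For a given $v$ these
intervals are disjoint, since its round is crossed once every $t$ stages. The
number of stale sites, summed over the stages $t,\ldots,k$, is thus at most
$t^{-1}\sum_{l=1}^k|S_l|\le k$.

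It follows that the long-run reward per step is at least
\[
\frac{dm/16-1}{T}\ge\frac{dm/32}{5dm^2}=\frac1{160m}>\eps.
\]
A limit point of the expected empirical distribution of transitions under this
strategy is an occupation measure of $\B$. Hence $\beta_\B(r)>\eps$.
\epf

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

The states are a restart state $o$ and the triples $(k,z,b)$ with
$0\le k\le2m^2$, $|z|\le m$ and $b\in\{0,1\}$. There are at most $19m^3$ of
them. A triple with $k=2m^2$ or $|z|=m$ is an \emph{exit} and leads to $o$.
The other triples form the set $V$ of sites. At a site $(k,z,b)$, action
$u\in\{0,1\}$ leads to $(k+1,z\pm1,u)$ with probability $\frac12$ each. From
$o$ the process goes to $(0,0,0)$ with probability $\frac12$, and otherwise to
a uniformly chosen triple. Every strategy gives an irreducible chain.

Between successive visits to $o$, let $z_{\rm in}$ and $z_{\rm out}$ be the
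first and last values of $z$. In this interval $|z|$ is a submartingale. A
simple random walk from $0$ takes mean time $m^2$ to reach $\pm m$, so it does
so within $2m^2$ steps with probability at least $\frac12$. Hence, under every
strategy,
\begin{equation}\label{eq:spread}
E|z_{\rm out}|-E|z_{\rm in}|\ge m/4.
\end{equation}
For a site $v=(k,z,b)$ and an action $u$, the linear form
\[
\psi_{v,u}(f):=f_{v,(k+1,z+1,u)}-f_{v,(k+1,z-1,u)}
\]
vanishes on all occupation measures of $\M$.

Let $\B$ be a $0$-reversal with $K$ states. For $x\in\{0,1\}^V$, take the
stationary chain of $\B$ given by (R1). Let $\nu_x$ be its strategy and $R_x$
one of its recurrent classes of positive probability. The reversed chain of
$x$ is ergodic, so it is also the label process of the stationary chain on
$R_x$. There is a state $y_0$ such that $\G:=\{x:y_0\in R_x\}$ has at least
$2^{|V|}/K$ members.

For $x\in\G$ and $y\in R_x$, run $\nu_x$ from $y$ until it is at $y_0$. Count
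the transitions of the labels, each read in the reverse direction. Let
$h_{v,u}(y)$ be the value of $\psi_{v,u}$ on the expected counts.

This number does not depend on $x$. Indeed, suppose that $x'\in\G$ and
$y\in R_x\cap R_{x'}$, with $y\ne y_0$. Go from $y_0$ to $y$ using $\nu_x$,
return using $\nu_{x'}$, and repeat. The long-run frequencies are proportional
to the sum of the expected counts on the two legs. By (R2) they form an
occupation measure of $\M$. So the value of $\psi_{v,u}$ on the return leg is
minus its value on the outward leg, whatever $x'$ is. Since $\nu_x$ uses only
transitions of the strategy $x$ on $R_x$, we conclude that
\begin{equation}\label{eq:fix}
\text{if }h_{v,u}(y)\ne0,\text{ then }x_v=u
\text{ for every }x\in\G\text{ with }y\in R_x.
\end{equation}

Fix $x\in\G$, and watch the chain on $R_x$ only at the states labelled by
exits. Let $W_0,W_1$ be successive states of this watched chain in
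stationarity. Between them each site $v$ is visited at most once. Let
$\xi_v=\pm1$ be the forward increment of $z$ at $v$, with $\xi_v=0$ if $v$ is
not visited. Put $a_v:=E[\xi_v\mid W_0]$, so that $|a_v|\le1$. We have
$\sum_v\xi_v=z_{\rm out}-z_{\rm in}$, and $z_{\rm out}$ is determined by
$W_0$. By the ergodic theorem, each of $z_{\rm out}$ and $z_{\rm in}$ has the
same law here as in \eqref{eq:spread}. Hence $\sum_vE|a_v|\ge m/4$.

Write $h_v:=h_{v,x_v}$. The form $\psi_{v,x_v}$ has stationary mean zero on
$R_x$, so $h_v$ solves Poisson's equation for it there. By optional stopping,
\[
E[h_v(W_1)\mid W_0]=h_v(W_0)-a_v.
\]
Jensen's inequality now gives
\[
E\big[\,|h_v(W_1)|\bigm|W_0\big]\ge|h_v(W_0)-a_v|
\ge|h_v(W_0)|+|a_v|-2\cdot1(h_v(W_0)\ne0).
\]
Taking expectations and using stationarity, we get
$E|a_v|\le2\Pr(h_v(W_0)\ne0)$. Summing over $v$, we find a state $y\in R_x$
with $h_{v,x_v}(y)\ne0$ for at least $m/8$ sites $v$.

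By \eqref{eq:fix}, such a state lies in $R_{x'}$ for at most $2^{|V|-m/8}$
members $x'$ of $\G$. Every member of $\G$ has such a state, so
$2^{|V|}/K\le|\G|\le K2^{|V|-m/8}$. Hence $K\ge2^{m/16}$.
\epf

\end{document}
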